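\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ep}{\epsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Confined Spurious Minima of Unbounded Effective Width\\ in Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the squared loss of a two-layer ReLU network with $k$ neurons, Gaussian inputs, and labels produced by $d$ orthonormal target neurons. Arjevani and Field showed that one or two extra neurons turn several symmetric families of spurious minima into saddles. We prove that no number of extra neurons opens a downhill route from every minimum. For each large $d$ and \emph{every} $k\ge d$, there is a spurious minimum whose neurons point in $k$ different directions, and from which every path to a smaller loss must first climb. For $k\le(1+c)d$ there is one with positive definite Hessian. Minima obtained by duplicating neurons have none of these properties. The proof uses symmetry breaking to produce a neuron that is unstable to splitting in exactly two dimensions. Neurons added there are held near a small ring, which no finite number of them can fill.
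\end{abstract}

\section{Introduction}

Wide networks tend to be easier to train than narrow ones. A common explanation is that additional neurons open escape routes from spurious (non-global local) minima. A standard model for testing this explanation is
\begin{equation}\label{loss}
\cL(W)=\frac12\,\EE_{x\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^k\varphi(\ip{w_i,x})-\sum_{j=1}^d\varphi(\ip{e_j,x})\Big)^2,\qquad \varphi(t)=\max\{t,0\}.
\end{equation}
Here $w_1,\dots,w_k$ are the rows of $W\in M(k,d)$, and $e_1,\dots,e_d$ is the standard basis. The global minimum is zero when $k\ge d$.

Arjevani and Field \cite{AF} studied non-degenerate families of spurious minima of \eqref{loss} with symmetry $S_d$ and $S_{d-1}$. They showed that the first become saddles at $k=d+1$ and the second at $k=d+2$, and noted that less symmetric families might survive longer. We show that there is no width at which the process is complete.

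At large width, the existence of a local minimum is by itself a weak obstruction. Suppose that two rows of a spurious minimum are \emph{parallel}, meaning positive multiples of each other. Then one can be merged into the other at constant loss and regrown so as to lower the loss (Section~\ref{s2}). We therefore ask for more.

\begin{definition}
A point $W$ is a \emph{confined spurious minimum} if it lies in a compact set $\cD\subset M(k,d)$ with
\[0<\cL(W)=\min_{\cD}\cL<\min_{\partial\cD}\cL.\]
\end{definition}

Every path from such a point to a smaller loss passes through a larger loss. In particular, the point lies in a spurious valley in the sense of \cite{VBB}. Spurious minima that are \emph{non-degenerate}, that is, have positive definite Hessian, are confined.

\begin{theorem}\label{main}
There are constants $d_0$ and $c>0$ such that for every $d\ge d_0$:
\begin{itemize}
\item For \emph{every} $k\ge d$, the loss has a confined spurious minimum $W_k$ whose $k$ rows are non-zero and pairwise non-parallel.
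\item Uniformly in $k$, $\cL(W_k)=\frac12-\frac1\pi+O(d^{-1/4})$.
\item $\cL(W_{k+1})<\cL(W_k)$ for all $k\ge d+52d^{1/4}$.
\item For $d\le k\le(1+c)d$, the loss has a non-degenerate spurious minimum.
\end{itemize}
\end{theorem}

Thus a single orthonormal target has spurious minima with arbitrarily many distinct directions, at infinitely many loss values. Along this family each added neuron lowers the loss, while the total gain stays small.

We now compare the theorem with earlier work.

\paragraph{Over-parameterization with orthonormal targets.}
Safran and Shamir \cite{SS} established spurious minima of \eqref{loss} with computer assistance, and found none in their experiments at $k=d+2$. Safran, Yehudai and Shamir \cite{SYS} gave a norm condition under which splitting a neuron turns a minimum into a saddle. Huang, Loureiro and Sarao Mannelli \cite{HLS} derived equations for summary statistics and used them to study numerically which families remain after one or two neurons are added. To our knowledge, published proofs of non-degenerate spurious minima of \eqref{loss} stop at $k=d+1$ \cite{SS,AF}.

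\paragraph{Duplicated neurons and effective width.}
Duplication gives flat sets of critical points, which may contain local minima \cite{FA,Sim}. Zimmermann, Grillo, Balakin and Loho \cite{ZGBL} constructed a three-neuron target in the plane with spurious minima at every width $k\ge3$. They also proved that, in the plane, the \emph{effective width} (the number of distinct directions) of a critical point with positive output weights is at most twice the target width. Their minima therefore have parallel rows once $k>6$, and are not confined. Theorem~\ref{main} shows that in high dimension the effective width has no bound in terms of the target.

The proof has three ingredients.
\begin{itemize}
\item The type I minimum of \cite{AF} at $k=d+1$ contains one nearly antipodal pair of neurons. Following the symmetry reduction of \cite{AF0,AF}, we construct minima with $n$ such pairs, uniformly for $n\le cd$. We bound the Hessian through Hermite components of high degree, which were used to separate neurons in \cite{ZGJ}.
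\item We break the symmetry on three further coordinates and tune the integer $n$. The splitting matrix \cite{LWW} of one neuron is then negative exactly on the standard representation of $S_3$, a plane.
\item We replace that neuron by a cloud of arbitrarily many neurons. The limiting cloud minimizes an attractive--repulsive energy whose minimizer is known to be a circle \cite{DLM}. A fourth-order identity then shows that a finite cloud always has room for a useful new neuron. A planar beam equation between adjacent neurons is used in \cite{ZGBL} to exclude spurious minima.
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{s2} collects formulas for the loss. Sections~\ref{s3} and~\ref{s4} describe the symmetric families and their spectra. Section~\ref{s5} treats arbitrary width and deduces Theorem~\ref{main}. The proofs for Sections~\ref{s3}--\ref{s5} are in the appendices.

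\section{The loss function and its potential}\label{s2}

Write $g=\frac\pi2-1$, $\hat w=w/|w|$, $H[x]=x^\top Hx$ and $x\odot y=xy^\top+yx^\top$. Matrix estimates are in operator norm. Implied constants are absolute, and $c$ denotes a positive constant that may change from line to line.

For unit vectors $u,v$ we always write $t=\ip{u,v}$. By \cite{CS}, $2\pi\EE[\varphi(\ip{u,x})\varphi(\ip{v,x})]$ equals
\[
\kappa(t)=\sqrt{1-t^2}+(\pi-\arccos t)\,t=1+\tfrac\pi2t+\tfrac12t^2+h(t)=\sum_{l\ge0}\kappa_lt^l .
\]
Here $h$ is even, $h'(t)=\arcsin t-t$, and $\kappa_l\asymp l^{-5/2}$ for even $l\ge2$. For small $\vartheta\ge0$,
\begin{equation}\label{h}
h(\cos\vartheta)=g\cos\vartheta-\tfrac12+\tfrac13\vartheta^3+O(\vartheta^4),\qquad h'(\cos\vartheta)=g-\vartheta+O(\vartheta^2).
\end{equation}
Attach to $W$ the signed measure $\rho=\sum_i|w_i|\delta_{\hat w_i}-\sum_j\delta_{e_j}$. Its moments and its \emph{potential} are
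\[
M=\int d\rho,\qquad m=\int v\,d\rho,\qquad Q=\int vv^\top d\rho,\qquad \Phi(w)=|w|\int\kappa(\ip{\hat w,v})\,d\rho(v).
\]
Then
\begin{equation}\label{energy}
4\pi\cL=\int\Phi\,d\rho=M^2+\tfrac\pi2|m|^2+\tfrac12\|Q\|_F^2+\iint h\,d\rho\,d\rho,\qquad 2\pi\nabla_{w_i}\cL=\nabla\Phi(w_i).
\end{equation}
Appending a row $sv$ with $s>0$ changes $2\pi\cL$ by $s\Phi(v)+O(s^2|v|^2)$. At a local minimum $\Phi(w_i)=0$ for all $i$, so $4\pi\cL=-\sum_j\Phi(e_j)$. Hence a spare row can always lower the loss of a spurious minimum, as claimed in the introduction.

Let $u$ be a unit vector and $P=I-uu^\top$. Direct differentiation gives
\begin{align}
\Phi(\pm u)&=\pm\tfrac\pi2\ip{m,u}+M+\tfrac12Q[u]+\int h(t)\,d\rho,\label{rad}\\
\pm\nabla\Phi(\pm u)&\equiv\pm\tfrac\pi2m+Qu+\int h'(t)\,v\,d\rho\pmod{\R u},\label{tan}\\
\Sigma(u):=\nabla^2\Phi(\pm u)&=\int\Big(|Pv|\,P+\frac{Pv\,(Pv)^\top}{|Pv|}\Big)d\rho .\label{split}
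\end{align}
The last integrand is zero when $Pv=0$. We call $\Sigma(u)$ the \emph{splitting matrix}.

The loss is $C^2$ wherever no row vanishes \cite[Lemma 1]{SYS}. Write the rows of a perturbation as $\Delta_i=r_i\hat w_i+\tau_i$ with $\tau_i\perp w_i$. Then
\begin{equation}\label{hess}
2\pi\nabla^2\cL[\Delta]=\|\Delta\|_*^2+\sum_i\frac{\Sigma(\hat w_i)[\tau_i]}{|w_i|},
\end{equation}
where, by the Hermite expansion,
\begin{equation}\label{star}
\|\Delta\|_*^2:=2\pi\,\EE\Big(\sum_i\one_{\{\ip{w_i,x}>0\}}\ip{\Delta_i,x}\Big)^2=\sum_{l\ge0}\kappa_l\Big\|\sum_iX_i^l\Big\|^2 .
\end{equation}
Here $X_i^l$ is the derivative of $w\mapsto|w|\hat w^{\otimes l}$ at $w_i$ in the direction $\Delta_i$, and tensors carry the Euclidean norm.

\section{Families of minima with antipodal pairs}\label{s3}

Let $k=d+n$ with $n\ge2$. Put $\omega=d^{-1/2}$, let $\theta>0$ solve $\theta^2+n\theta^3=2g\omega$, and set
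\[\lambda=\theta^2/\omega\in(0,2g),\qquad \mu=2g-\lambda,\qquad \ep=\omega/\theta.\]
Then
\begin{equation}\label{scales}
\theta=\lambda\ep,\qquad\omega=\lambda\ep^2,\qquad n\theta^2=\mu\ep,\qquad n/d=\mu\ep^3 .
\end{equation}
Since $\max(\lambda,\mu)\ge g$, we have $\ep=O(d^{-1/4}+(n/d)^{1/3})$. This is our small parameter.

Partition the coordinates into $A=\{1,\dots,n\}$, $B$ and $C$, with $|C|=3$. Index the components of $\R^3$ by $A,B,C$, and denote its standard basis by $\ba,\bb,\bc$. Put
\[F=[\,\theta\one_A,\ \omega\one_B,\ \theta\one_C\,]\in M(d,3).\]
For small $\xi\in\R^3$, let $u_j(\xi)=\alpha e_j+F\xi$, where $\alpha>0$ is chosen to give a unit vector.

We use sixteen parameters $\Xi=(s,\delta,\delta',\varrho;\,y,y',z,p)\in\R^4\times(\R^3)^4$. The matrix $W(\Xi)$ has the rows
\begin{align*}
j\in A:&\quad \pm\tfrac12(1\pm s)(1+\theta^2\delta)\,u_j^\pm,&&u_j^\pm=u_j\big(\omega y+\theta(\pm1-s)z\big),\\
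j\in B:&\quad -r\,u_j,&&r\,u_j=\beta\big(e_j-\one_B/|B|\big)+\zeta/|B|,\\
j\in C:&\quad (1+\theta\omega\delta')\,u_j,&&u_j=u_j(\omega y').
\end{align*}
The vector $\zeta$ and the number $r$ are determined by
\[\tfrac\pi2m=\omega Fp,\qquad M=\theta\omega\varrho,\]
and $\beta>0$ is determined by $|u_j|=1$. So each target in $A$ carries a nearly antipodal pair, each target in $B$ a reversed neuron, and each target in $C$ an aligned neuron. The set of rows is invariant under the coordinate permutations $S_n\times S_{d-n-3}\times S_3$.

Define
\begin{equation}\label{G}
z'=-\frac{g\,(\ba+2\bc)}{\lambda+2g^2},\qquad G^\lambda=\mu\,\bb\bb^\top-\lambda\,\bb\odot z'+\frac{g\mu}{g+2}\,z'z'^\top ,
\end{equation}
and let $\Xi_\lambda$ be the parameter value
\begin{gather*}
s=\varrho=0,\qquad \delta=\frac\pi{4g},\qquad \delta'=-\frac{g+2}{2g^2}\,G^\lambda_{CC},\\
p=-2g\bb,\qquad z=\bb+z',\qquad y=-G^\lambda\ba/g,\qquad y'=2\bb-G^\lambda\bc/g .
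\end{gather*}

\begin{theorem}\label{exist}
If $\ep$ is below an absolute constant, then $\cL$ has a critical point $\mathfrak c(d,n)=W(\Xi)$ with $\Xi=\Xi_\lambda+O(\ep)$. Its loss is $\frac12-\frac1\pi+O(\ep)$.
\end{theorem}

\section{Hessian and splitting spectra}\label{s4}

The two directions in a pair are separated by an angle close to $2\theta$. This gives the first term of \eqref{hess} tangential curvature at least $c\theta$. The negative parts of the splitting matrices are of smaller order.

\begin{theorem}\label{nondeg}
If $\ep$ is below an absolute constant, then $\mathfrak c(d,n)$ is a non-degenerate spurious minimum. All eigenvalues of its Hessian are at least $c\theta^3$.
\end{theorem}

We next examine the neuron with direction $u_0:=u_1^+$. Most eigenvalues of $\Sigma(u_0)$ are close to $\omega\Gamma(\lambda)$, where
\[
\Gamma(\lambda)=\lambda\Big(\frac1{\lambda+2g^2}-\frac\pi{4g}\Big).
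\]
This function changes sign at $\lambda_*=4g/\pi-2g^2=0.07514\ldots$. Near the crossing, terms of the next order separate the isotypic components. The lowest eigenvalue belongs to the plane
\[E=\{x:\ x\text{ is supported on }C,\ \ip{x,\one_C}=0\}\subset u_0^\perp,\]
which is the standard representation of $S_3$. Let $f$ be the normalized projection of $\one_B$ onto $u_0^\perp$. Note that $f\perp E$.

\begin{theorem}\label{tune}
For every large $d$ there is an integer $n_*=(51.7\ldots+o(1))\,d^{1/4}$ with the following property. At $\mathfrak c(d,n_*)$, the matrix $\Sigma=\Sigma(u_0)$ satisfies, for some positive $\sigma\asymp\theta^3$,
\[
\Sigma x=-\tfrac8{3\pi}\sigma x\quad(x\in E),\qquad\quad
\Sigma[x]\ge c\sigma|x|^2+c\theta\ip{f,x}^2\quad(x\in E^\perp\cap u_0^\perp).
\]
\end{theorem}

\section{Over-parameterization}\label{s5}

Put $W_0=\mathfrak c(d,n_*)$, and let $\|\cdot\|_*$ be the norm \eqref{star} at $W_0$. Given $K\ge1$, we replace the row with direction $u_0$ by a \emph{cloud} of rows $v_1,\dots,v_K$. For $W\in M(d+n_*+K-1,d)$, let $\overline W\in M(d+n_*,d)$ be obtained by replacing the cloud with its sum. Define
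\begin{gather*}
\mathcal C=\{a(u_0+x):\ a\ge0,\ x\perp u_0,\ |x|\le\theta^2\},\\
\cD_K=\{W:\ v_1,\dots,v_K\in\mathcal C,\ \ \|\overline W-W_0\|_*\le\theta^4\}.
\end{gather*}
The set $\cD_K$ is compact. No symmetry is imposed on its elements.

\begin{theorem}\label{cloud}
For all large $d$ and all $K\ge1$, every minimizer of $\cL$ on $\cD_K$ is an interior point with non-zero, pairwise non-parallel rows. The minimum is strictly decreasing in $K$, and equals $\cL(W_0)+O(\sigma^3)$ uniformly in $K$.
\end{theorem}

Two neurons at a small angle $\vartheta$ have interaction energy proportional to $\vartheta^3$, while $\Sigma$ pushes them apart quadratically inside $E$. The balance keeps the cloud within distance $O(\sigma)$ of $u_0$, well away from the lateral boundary of $\mathcal C$.

The harder task is to keep the rows away from the apex of $\mathcal C$, for arbitrarily large $K$ at fixed $d$. If a row were redundant at a minimizer, then $\Phi$ would be non-negative on $\mathcal C$. We show that this forces the cloud to be close to a uniform ring of radius $\sigma$. But between the two closest neurons of such a ring, at angle $L$, the potential takes the value $-(1+o(1))L^4/(384\pi\sigma)$. The error here is relative, so the sign is determined however small $L$ is.

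\begin{proof}[Proof of Theorem~\ref{main}]
For $k\in\{d,d+1\}$ and large $d$, the type I families of \cite[Theorem 4 and Example 2]{AF} are non-degenerate spurious minima with loss $\frac12-\frac1\pi+O(d^{-1/2})$. For $2\le k-d<n_*$, take $W_k=\mathfrak c(d,k-d)$. Here $\ep=O(d^{-1/4})$, so Theorems~\ref{exist} and~\ref{nondeg} apply. Non-degenerate minima are confined and have no parallel rows.

For $k\ge d+n_*$, take a minimizer on $\cD_{k-d-n_*+1}$ and apply Theorem~\ref{cloud}. The last assertion follows from Theorem~\ref{nondeg}, since $\ep=O(d^{-1/4}+c^{1/3})$ when $n\le cd$.
\end{proof}

\section*{Concluding Comments}

Confinement is expressed by strict inequalities between values of the loss on a compact set. For fixed $k$ and $d$ it therefore survives any sufficiently small uniform perturbation. This includes asymmetric perturbations of the target and, with high probability, passage to the empirical loss on a large enough sample.

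We have not made $d_0$ explicit. For $k>(1+c)d$ we do not claim that the minima are isolated. We also give no quantitative lower bound on the height of the barrier, or on the probability of reaching these minima from a random start. The result is thus compatible with global convergence in the mean-field limit \cite{CB}. It shows that an explanation of the benefit of width in \eqref{loss} cannot rest on the absence of spurious valleys.

\appendix

\section{Supplementary material for Section~\ref{s3}}\label{appA}

We prove Theorem~\ref{exist}. Let $\Xi$ range within a small fixed distance of $\Xi_\lambda$, so that $|s|\le\frac12$ and $z_B\ge\frac12$. Put $\chi=(1-s^2)z_B^2$. By \eqref{scales},
\[
\theta^2=O(\omega),\qquad\theta^3=O(\ep\omega),\qquad\theta^4+\omega^2=O(\ep\theta\omega),\qquad F^\top F=\bb\bb^\top+O(\ep).
\]
Apart from $m$, all terms in \eqref{rad}--\eqref{split} are even in $v$. In those terms we reflect the reversed atoms, so that every atom of index $j$ lies near $e_j$. The atoms of index $j$, including the target, form the \emph{cluster} $\rho_j$. The remaining atoms form $\rho^j$.

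\subsection{Moments}

The coefficient $\alpha$ in $u_j(\xi)$ equals $(1-|F\xi|^2+(F\xi)_j^2)^{1/2}-(F\xi)_j$. For $j\in C$ it is $1-\theta\omega(y'_C+O(\ep))$. For $j\in A$ both values are $1+O(\theta^2)$, and their mean with weights $\frac12(1\pm s)$ is $1-\theta^2(\chi/2+O(\ep))$. Thus, for $j\in A$,
\begin{gather}
\int d\rho_j=\theta^2\delta,\qquad m_j:=\int v\,d\rho_j=\theta^2\big(\delta-\tfrac\chi2+O(\ep)\big)e_j+\omega(1+\theta^2\delta)Fy,\label{mj}\\
\angle(u_j^+,u_j^-)=\theta\,(2z_B+O(\ep)),\qquad\angle(u_j^\pm,e_j)=\theta\,((1\mp s)z_B+O(\ep)).\label{angles}
\end{gather}

The vector $\zeta$ is the sum of the rows indexed by $A\cup C$, minus $\one+m$. Its entries are $s-1+O(\ep)$ on $A$, $-1+O(\ep^2)$ on $B$, and $O(\ep)$ on $C$. Moreover,
\[
|B|(r-1)=\theta\omega(\varrho-3\delta')-n\theta^2\delta,\qquad r^2=\beta^2(1-1/|B|)+|\zeta|^2/|B|^2 .
\]
Hence $r,\beta=1+O(\ep\omega^2)$, and $u_j=u_j(\omega(-2\bb+O(\ep)))$ for $j\in B$.

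The rows indexed by $B$ contribute $\beta^2I_B/r+(\zeta\zeta^\top-\beta^2\one_B\one_B^\top)/(r|B|)$ to $Q$, where $I_B$ is the coordinate projection. For the other rows we expand $(\alpha e_j+F\xi)(\alpha e_j+F\xi)^\top$ and sum over $j$. The result is
\begin{gather}
Q=q_AI_A+q_BI_B+q_CI_C+\ep F\,(G+O(\ep))\,F^\top,\label{Q}\\
G=\ba\odot\big(y+(1-s)\bb\big)+\bc\odot y'+\mu(1-s^2)zz^\top,\notag\\
q_A=\theta^2(\delta-\chi+O(\ep)),\qquad q_B=O(\ep\omega^2),\qquad q_C=\theta\omega(\delta'-2y'_C+O(\ep)).\notag
\end{gather}
In particular, $\int vv^\top d|\rho|\preceq Q+2I\preceq3I$.

Put $\ell_j=\theta$ on $A\cup C$ and $\ell_j=\omega$ on $B$, so that $\sum_j\ell_j^2=O(1)$. Atoms in different clusters $j,l$ have inner product $O(\ell_j\ell_l)$. Therefore, for $u$ in cluster $j$,
\begin{equation}\label{far}
t=O(\theta\ell_j)\ \text{ on the support of }\rho^j,\qquad\int t^2\,d|\rho^j|=O(\ell_j^2).
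\end{equation}
Finally, each row direction satisfies $F^\top u=\theta(\psi+O(\ep))$. Here $\psi=0$ on $B$, $\psi=\bc$ on $C$, and $\psi=\psi_\pm:=\ba+(\pm1-s)z_B\bb$ for $u_j^\pm$.

\subsection{The critical point equations}

For a row in cluster $j$, the vector \eqref{tan} is a combination of $e_j$ and the columns of $F$. Modulo $u$ it equals $\omega F\xi$ for a unique $\xi\in\R^3$, which we call the \emph{tangential residual}. By Euler's identity, the gradient in this row vanishes if and only if this residual and \eqref{rad} both vanish.

A term $O(\theta^2)e_j$ contributes $O(\theta^3/\omega)=O(\ep)$ to the residual. By \eqref{Q}, the first two terms of \eqref{tan} therefore contribute $\pm p+G\psi+O(\ep)$.

In $\rho^j$, the atoms of one kind, with index $l$ running over one class, share a value $h'(t)=O(\theta^3\ell_l^3)$. Their sum is $O(1)e_j+F\,O(1/\ell_l)$. So $\rho^j$ contributes $O(\theta^5/\omega)=O(\ep)$.

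For $\rho_j$, replace $v$ by $v-u$ and use \eqref{h}. The constant term $g$ contributes $gy$ on $A$, $-2g\bb$ on $B$ and $gy'$ on $C$, up to $O(\ep)$. The term $-\vartheta$ matters only on $A$. There, by \eqref{angles}, it contributes
\[
\pm\lambda\big(2(1\mp s)-(1\mp s)^2\big)z_Bz+O(\ep)=\pm\lambda(1-s^2)z_Bz+O(\ep).
\]

Now consider \eqref{rad}. By \eqref{far}, $\int h\,d\rho^j=O(\omega^2)$. Up to $O(\ep\theta\omega)$, formulas \eqref{h} and \eqref{Q} give the following values:
\begin{align*}
B:&\quad\theta\omega\varrho,\\
C:&\quad\theta\omega\big(p_C+\varrho+\tfrac12(\delta'-2y'_C+G_{CC})+(g-\tfrac12)\delta'\big),\\
A:&\quad\theta\omega\big(\varrho\pm\ip{p,\psi_\pm}+\tfrac12G[\psi_\pm]\big)+\tfrac12(q_A-\theta^2\delta)+g\ip{u_j^\pm,m_j}+\tfrac13\theta^3z_B^3\big(4(1\mp s)-(1\mp s)^3\big).
\end{align*}
By \eqref{mj}, half the difference of the two values on $A$, divided by $\theta\omega$, is
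\[
p_A-sz_B(p_B+\lambda\chi/3)+z_B\ip{\bb,\ gy+G(\ba-sz_B\bb)}+O(\ep).
\]
The vector in the inner product is, up to $O(\ep)$, the mean of the two tangential residuals on $A$. We may therefore eliminate that term. We also divide one of the two values on $A$ by $\theta^2$, and take the half-sum and half-difference of the residuals on $A$.

Criticality is now equivalent to sixteen equations, continuous in $\Xi$. Their left sides differ by $O(\ep)$ from those of
\begin{equation}\label{limit}
\begin{aligned}
p+2g\bb&=0,&\varrho&=0,\\
p+gy'+G\bc&=0,&p_C+\varrho+g\delta'-y'_C+\tfrac12G_{CC}&=0,\\
gy+G(\ba-sz_B\bb)&=0,&g\delta-\tfrac\pi4\chi&=0,\\
p+\lambda(1-s^2)z_Bz+z_BG\bb&=0,&\qquad p_A-sz_B(p_B+\lambda\chi/3)&=0.
\end{aligned}
\end{equation}

\subsection{Solution and loss}

Substitution, using $\lambda+\mu=2g$, shows that $G=G^\lambda$ at $\Xi_\lambda$ and that $\Xi_\lambda$ solves \eqref{limit}. The Jacobian $J_\lambda$ at this solution is block triangular in the following order of unknowns:
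\[
\begin{array}{c|ccccccc}
\text{block}&(p,\varrho)&s&z_B&(y_B,z_A)&(y'_B,z_C)&(y_A,y_C,y'_A,y'_C)&(\delta,\delta')\\\hline
|\det|&1&2g-\lambda/3&2\lambda+3\mu&\lambda+2g^2&\lambda+2g^2&g(g+2)^3&g^2
\end{array}
\]
So $J_\lambda^{-1}$ is bounded for $\lambda\in[0,2g]$. Write the exact system as $\mathcal G(\Xi)=0$. For small $\ep$, the map $\Xi\mapsto\Xi-J_\lambda^{-1}\mathcal G(\Xi)$ preserves a ball about $\Xi_\lambda$ whose radius is a large constant times $\ep$. Brouwer's theorem gives a zero in this ball.

In \eqref{energy}, the three moment terms are $O(\ep)$. By \eqref{far}, pairs of distinct clusters contribute $O(\theta^2\sum_j\ell_j^4)=O(\ep)$ to $\iint h$. The clusters in $A\cup C$ contribute $O(n\theta^2)=O(\ep)$. A cluster in $B$ has angle $\vartheta=\omega(2+O(\ep))$ and contributes
\[(r^2+1)h(1)-2r\,h(\cos\vartheta)=\omega^2(4g+O(\ep)).\]
Hence $\cL=g/\pi+O(\ep)$, which proves Theorem~\ref{exist}.\qed

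\section{Supplementary material for Section~\ref{s4}}

All quantities in this appendix are evaluated at $\mathfrak c(d,n)$, with $\ep$ small.

\begin{lemma}\label{GN}
$\|\Delta\|_*^2\ge c\sum_i(\theta^3r_i^2+\theta|\tau_i|^2)$.
\end{lemma}

\begin{proof}
We have $\|X_i^l\|^2=r_i^2+l|\tau_i|^2$. With $t=\ip{\hat w_i,\hat w_j}$,
\[
\ip{X_i^l,X_j^l}=r_ir_jt^l+lt^{l-1}\big(r_i\ip{\hat w_i,\tau_j}+r_j\ip{\hat w_j,\tau_i}+\ip{\tau_i,\tau_j}\big)+l(l-1)t^{l-2}\ip{\hat w_i,\tau_j}\ip{\hat w_j,\tau_i}.
\]
Since $|\ip{\hat w_i,\tau_j}|\le\sqrt{1-t^2}\,|\tau_j|$, it follows that
\[|\ip{X_i^l,X_j^l}|\le3|t|^{l-2}\big(1+l(1-t^2)\big)\,\|X_i^l\|\,\|X_j^l\|.\]
The two rows of a pair have $1-t^2\ge\theta^2$. Rows in different clusters have $|t|\le\frac12$.

Let $l\ge l_0\theta^{-2}$, with $l_0$ a large constant. Then $l\ge\sqrt d$, and for each $i$ the factors above sum to at most $\frac12$ over $j\ne i$. Thus $\|\sum_iX_i^l\|^2\ge\frac12\sum_i(r_i^2+l|\tau_i|^2)$. Multiply by $\kappa_l\asymp l^{-5/2}$ and sum over the even $l$ in this range.
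\end{proof}

\begin{lemma}\label{SP}
For each row direction $u$ and each $x\perp u$, we have $\Sigma(u)[x]=Q[x]+O(\omega)|x|^2$. For $u=u_j^+$, more precisely,
\[
\Sigma(u)[x]=\gamma|x|^2+Q[x]+O(\omega)|F^\top x|^2+O(\theta^4)|x|^2,\qquad\gamma:=\int|Pv|\,d\rho=\omega\,(\Gamma(\lambda)+O(\ep)).
\]
\end{lemma}

\begin{proof}
By \eqref{split},
\[\Sigma(u)[x]=\gamma|x|^2+Q[x]+\int\ip{v,x}^2\big(|Pv|^{-1}-1\big)\,d\rho.\]
The part of the integral over $\rho^j$ is $O(\theta^4)|x|^2$ by \eqref{far}. For $j\in B\cup C$, the part over $\rho_j$ is $O(\omega)|x|^2$.

For $u=u_j^+$, the other two atoms of $\rho_j$ have weights $\frac12+O(\ep)$ and $-1$. With $i=2$ and $i=1$ respectively, they satisfy
\[\ip{v,x}=-\theta\ip{iz+O(\ep),F^\top x},\qquad|Pv|=\theta\,(i+O(\ep)).\]
The first relation is obtained by subtracting a multiple of $u$ from $v$ to remove $e_j$. The leading terms cancel, and what remains is $O(\omega)|F^\top x|^2$. The same holds for $u_j^-$.

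It remains to estimate $\gamma$. By \eqref{far}, the contribution of $\rho^j$ is
\[
M-\tfrac12Q[u]-\int(1-t^2/2)\,d\rho_j+O(\omega^2).
\]
This is $O(\theta^2)$ for every row. On $A$ we have $Q[u]=\theta^2(\delta-1+O(\ep))$, and the integral is $\frac12\theta^2(\delta+1+O(\ep))$. So there the contribution is $-\omega(\lambda\pi/(4g)+O(\ep))$.

On $B\cup C$, the contribution of $\rho_j$ is $O(\omega)$. For $u_j^\pm$ it is
\[
|P(e_j+m_j)|-|Pe_j|=\frac{\ip{Pe_j,m_j}}{|Pe_j|}+O(\omega^2/\theta)=\mp\,\omega\,(y_B+O(\ep)).
\]
Here we used \eqref{mj} and $F^\top Pe_j=\mp\theta(\bb+O(\ep))$. Finally, $y_B=-\lambda/(\lambda+2g^2)+O(\ep)$.
\end{proof}

\subsection{Proof of Theorem~\ref{nondeg}}

We claim that $Q\succeq-O(\ep^{1/2}\theta)I$. The diagonal terms in \eqref{Q} are $O(\theta^2)$, so only the last term needs attention.

If $\lambda\le\frac14$, the $(A,B)$ block of $G^\lambda$ has determinant $(z'_A)^2(\frac{g}{g+2}\mu^2-\lambda^2)\ge c$, and is uniformly positive definite. Completing the square gives $G^\lambda+O(\ep)\succeq-O(1)\bc\bc^\top$. This suffices, since $|F\bc|^2=3\theta^2$.

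If $\lambda\ge\frac14$, use $G^\lambda_{BB}\ge0$ and $|F\ba|,|F\bc|=O(\ep^{1/2})$. These give the lower bound $-O(\ep^{3/2})$, and $\ep\le4\theta$. The claim follows.

By Lemma~\ref{SP}, every row now satisfies
\begin{equation}\label{Slow}
\Sigma(u)\succeq-O(\ep^{1/2}\theta)\,I.
\end{equation}
All rows have norm at least $\frac13$. The theorem follows from \eqref{hess} and Lemma~\ref{GN}.\qed

\subsection{Proof of Theorem~\ref{tune}}

We restrict $n$ to the range $|\lambda-\lambda_*|\le d^{-1/8}$. In this range $\theta\asymp\ep\asymp d^{-1/4}$ and
\[n=\mu\lambda^{-3/2}d^{1/4}=(51.7\ldots+o(1))\,d^{1/4}.\]

\emph{Dependence on $n$.} Use \eqref{scales} to express $d,n,\theta,\omega$ through $\lambda$ and $\ep$. The functions $\mathcal G$ and $\gamma/\omega$ are built by arithmetic operations from three kinds of terms:
\begin{itemize}
\item square roots of quantities close to $1$;
\item analytic functions of the small inner products between clusters;
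\item the angles within clusters, with their sines and cosines.
\end{itemize}
The squared sine of each such angle is $\theta^2$ or $\omega^2$ times a quantity with a positive limit. For $C$ this uses $y'_B\to4g^2/(\lambda+2g^2)$. So these angles are also analytic in $\ep$.

Each of our functions is therefore a power of $\ep$ times an analytic function of $(\Xi,\lambda,\ep)$ near $(\Xi_{\lambda_*},\lambda_*,0)$. The pairs $(\lambda,\ep)$ arising from integers $(d,n)$ accumulate at every nearby point $(\lambda,0)$. Hence the estimates of Appendix~\ref{appA} exclude a pole of $\mathcal G$ at $\ep=0$, where $\mathcal G$ reduces to \eqref{limit}.

By the implicit function theorem, the solution $\Xi$ is locally unique and analytic in $(\lambda,\ep)$. Lemma~\ref{SP} shows in the same way that, along this solution, $\gamma/\omega$ is analytic and equals $\Gamma(\lambda)$ at $\ep=0$.

Now fix $d$ and treat $n$ as real. Then $\partial_n\lambda=-2\lambda^2\theta/(2\lambda+3\mu)$ and $\partial_n\ep=O(\ep\theta)$. With $\mu_*=2g-\lambda_*=1.0664\ldots$, we obtain
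\[
\frac{\partial_n\gamma}{\theta\omega}=\frac{2\lambda_*^3}{(2\lambda_*+3\mu_*)(\lambda_*+2g^2)^2}+o(1)=0.00047\ldots+o(1).
\]

\emph{Choice of $n$.} In our range, $\theta\omega=(1+o(1))\nu$, where $\nu=\lambda_*^{1/2}d^{-3/4}$. By \eqref{Q},
\[
\frac{q_C}{\theta\omega}\to\frac{3g-2}{2g^2}\,G^{\lambda_*}_{CC}=-0.257\ldots,\qquad\frac{q_A}{\theta^2}\to\frac\pi{4g}-1=0.375\ldots
\]
At the two ends of the range, $\gamma/\nu$ tends to $-\infty$ and to $+\infty$. Between consecutive integers it changes by less than $0.001$. So some integer $n_*$ gives
\begin{equation}\label{window}
-0.009\,\theta\omega\le\gamma+q_C\le-0.006\,\theta\omega .
\end{equation}

\emph{The spectrum.} The matrix $\Sigma$ commutes with $S_3$, and $E$ is the only copy of the standard representation in $\R^d$. So $\Sigma$ acts on $E$ as a scalar. Since $F^\top E=0$, this scalar is $\gamma+q_C+O(\theta^4)$. This defines $\sigma$, and \eqref{window} gives $\sigma\asymp\theta^3$.

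Let $x\in E^\perp\cap u_0^\perp$ and $\xi=F^\top x$. Then $\xi_A^2\le\mu\ep|I_Ax|^2$ and $\ep\xi_C^2=3\theta\omega|I_Cx|^2$. By Lemma~\ref{SP},
\[
\Sigma[x]-(\gamma+q_C)|x|^2=(q_A-q_C)|I_Ax|^2+(q_B-q_C)|I_Bx|^2+\ep\,(G^{\lambda_*}+o(1))[\xi]+O(\theta^4)|x|^2 .
\]
Since $0.36\lambda_*^2/\mu_*>0.0019$, the first term is at least $0.01\theta^2|I_Ax|^2+0.0019\ep\xi_A^2$. The second is at least $0.25\theta\omega|I_Bx|^2$. At $\lambda_*$ we have $z'=-\frac\pi4(\ba+2\bc)$, so
\begin{align*}
G^{\lambda_*}[\xi]&=1.066\ldots\,\xi_B^2+0.118\ldots\,\xi_B(\xi_A+2\xi_C)+0.146\ldots\,(\xi_A+2\xi_C)^2\\
&\ge\tfrac12\xi_B^2+0.12\,(\xi_A+2\xi_C)^2 .
\end{align*}
The form $0.0019\xi_A^2+0.12(\xi_A+2\xi_C)^2-0.006\xi_C^2$ is positive definite, because $0.1219\cdot0.474>0.24^2$. Together with $\frac16\xi_B^2$, it absorbs the error $o(1)|\xi|^2$. Therefore
\[\Sigma[x]-(\gamma+q_C)|x|^2\ge(0.018-o(1))\,\theta\omega|x|^2+\tfrac13\ep\xi_B^2.\]
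The theorem follows from \eqref{window} and $\xi_B=(1+o(1))\ip{f,x}$.\qed

\section{Supplementary material for Section~\ref{s5}}

Here $\theta\asymp\ep\asymp d^{-1/4}$ and $\sigma\asymp\theta^3$. Estimates refer to $d\to\infty$, and are uniform in $K$ and in $W\in\cD_K$. Write $x_f=\ip{f,x}$.

Put $\Delta=\overline W-W_0$. By Lemma~\ref{GN},
\begin{equation}\label{small}
\Big(\sum_ir_i^2\Big)^{1/2}=O(\theta^{5/2}),\qquad\Big(\sum_i|\tau_i|^2\Big)^{1/2}=O(\theta^{7/2})=o(\sigma).
\end{equation}
Outside the cloud, $\rho$ has two \emph{near} atoms: the target $e_1$ and the other row of the first pair. We call the remaining atoms \emph{far}. Let $\Phi^\circ$ be the potential of the near and far atoms.

\subsection{The field acting on the cloud}

\begin{lemma}\label{field}
Put $T(x)=-\frac12\big(x_f(I-u_0u_0^\top-ff^\top)+f\odot x\big)$.
\begin{enumerate}
\item[(a)] For $x\perp u_0$ with $|x|\le\theta^2$, we have $\nabla^2\Phi^\circ(u_0+x)=\Sigma+T(x)+o(\sigma+|x|)$.
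\item[(b)] Within distance $\frac14$ of each $\pm e_j$, the Hessian $\nabla^2\Phi$ is Lipschitz with constant $O(1)$.
\item[(c)] $\cL(\overline W)\ge\cL(W_0)+c\|\Delta\|_*^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At $x=0$ and $\Delta=0$ the Hessian is $\Sigma$. We estimate its change.

By \eqref{far} and \eqref{small}, for unit $u\in\mathcal C$ the far atoms satisfy
\begin{equation}\label{far2}
t=O(\theta^2),\qquad\int_{\rm far}t^2\,d|\rho|=O(\theta^2),\qquad\int_{\rm far}vv^\top d|\rho|=O(1).
\end{equation}
Their contribution to \eqref{split} is thus $(M'-\frac12Q'[u])P+PQ'P+O(\theta^4)$, where $M'$ and $Q'$ are their moments. At $W_0$ both moments are $O(\theta)$. So varying $x$ changes this contribution by $O(\theta|x|+\theta^4)$.

Next we vary $\Delta$. The terms $l=0,2$ of \eqref{star} show that the total moments $M,Q$ of $\overline W$ differ from those of $W_0$ by $O(\|\Delta\|_*+\sum_i|\tau_i|^2)=O(\theta^4)$. Let $r_\pm,\tau_\pm$ belong to the first pair. Pairing $\sum_iX_i^4$ with $u_0^{\otimes4}$, and using \eqref{small} and \eqref{far2}, gives $r_++r_-=O(\theta^4)$. The zeroth and second moments of the pair therefore change by
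\[O\big(|r_++r_-|+\theta|r_-|+|\tau_+|+|\tau_-|\big)=o(\sigma).\]
Hence $M'$ and $Q'$ also change by $o(\sigma)$.

For a near atom $v$, reflected to lie near $e_1$, let $b$ be the value of $Pv$ at $x=0$, $\Delta=0$. Then $|b|\asymp\theta$ and $\hat b=-f+o(1)$. In general $Pv=b-x+O(\theta|x|+\theta^{7/2})$. Expanding the integrand of \eqref{split} to first order in $Pv$ shows that it changes by $-2T(x)+o(\sigma+|x|)$. The second-order remainder is $O(|x|^2/\theta)+o(\sigma)$, which is within this error.

The two weights sum to $-\frac12+o(1)$. The change of weight contributes $O(\theta|r_-|)+o(\sigma)=o(\sigma)$. This proves (a).

(b) The integrand of \eqref{split} is uniformly Lipschitz in $u$, and the atoms of index $j$ have total variation $O(1)$. The other atoms have $|t|\le\frac12$ and contribute
\[
\Big(\int\sqrt{1-t^2}\,d\rho^j\Big)P+P\Big(\int\frac{vv^\top}{\sqrt{1-t^2}}\,d\rho^j\Big)P .
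\]
Both integrals and their derivatives in $u$ are $O(1)$, because $\int d\rho^j$ and $\int vv^\top d|\rho^j|$ are $O(1)$.

(c) Let $\Phi_0$ be the potential of $W_0$, and let $w_i$ be the rows of $W_0$. Let $\mathcal N_W$ denote the function computed by $W$. Since $\Phi_0(w_i)=0$,
\[
\cL(\overline W)-\cL(W_0)=\tfrac12\|\mathcal N_{\overline W}-\mathcal N_{W_0}\|_{L^2}^2+\tfrac1{2\pi}\sum_i\Phi_0(w_i+\Delta_i).
\]
By homogeneity, criticality, \eqref{Slow} and (b), the sum is at least $-O(\theta^{3/2})\sum_i|\tau_i|^2=-o(\|\Delta\|_*^2)$.

The error in linearizing neuron $i$ is supported on a wedge of angle $O(|\tau_i|)$, and is bounded there by $|\ip{\tau_i,\cdot}|$. Its $L^2$ norm is thus $O(|\tau_i|^{3/2})$. By H\"older's inequality and Lemma~\ref{GN}, these errors sum to
\[O\big(d^{1/4}\theta^{-3/4}\|\Delta\|_*^{3/2}\big)=O\big(\theta^{1/4}\|\Delta\|_*\big).\]
The linear part has norm $\|\Delta\|_*/\sqrt{2\pi}$, and (c) follows.
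\end{proof}

\subsection{The cloud stays small}

Write $\sum_iv_i=a(u_0+\bar x)$ with $\bar x\perp u_0$. By \eqref{small}, $a=\frac12+o(1)$ and $\bar x=o(\sigma)$. Write each non-zero cloud row as $v_i=a_i(u_0+\bar x+x_i)$ with $x_i\perp u_0$. Then $\eta=\sum_i(a_i/a)\delta_{x_i}$ is a probability measure with mean zero. Define $\phi(x)=\Phi(u_0+\bar x+x)$ on $u_0^\perp$, and define $\phi^\circ$ in the same way.

By \eqref{split}, the row $v_i$ contributes
\begin{equation}\label{own}
a_i\big(N(x-x_i)+o(|x-x_i|)\big),\qquad N(x):=|x|I+\frac{xx^\top}{|x|}=\nabla^2\tfrac13|x|^3,
\end{equation}
to $\nabla^2\phi(x)$ at points of $\mathcal C$.

\begin{lemma}\label{conf}
At a minimizer of $\cL$ on $\cD_K$, we have $\|\Delta\|_*=O(\theta^{9/2})$ and $\cL=\cL(W_0)+O(\sigma^3)$. Every atom $x$ of $\eta$ satisfies $|x|=O(\sigma)$ and $x_f=o(\sigma)$. Both $\phi$ and $\nabla\phi$ vanish at these atoms.
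\end{lemma}

\begin{proof}
Let $x$ be an atom and $s\in[0,1]$. We have $T(sx)[x]=O(s|x_f||x|^2)$. This is at most a small multiple of $\theta x_f^2$ plus $O(s^2|x|^4/\theta)$, and $|x|/\theta=o(1)$. So Theorem~\ref{tune} and Lemma~\ref{field}(a) give
\begin{equation}\label{ext}
\nabla^2\phi^\circ(sx)[x]\ge c\theta x_f^2-\big(\sigma+o(s|x|)\big)|x|^2 .
\end{equation}
Let $\vartheta_{il}$ be the angle between $v_i$ and $v_l$. Since $\kappa(\cos\vartheta)=\pi\cos\vartheta+\sin\vartheta-\vartheta\cos\vartheta$,
\[
4\pi\big(\cL(W)-\cL(\overline W)\big)=\sum_{i,l}|v_i||v_l|(\sin\vartheta_{il}-\vartheta_{il}\cos\vartheta_{il})+2a\int\big(\phi^\circ-\phi^\circ(0)\big)\,d\eta .
\]
The first term is at least $\frac14a^2\iint|x-x'|^3d\eta\,d\eta$, which is at least $\frac14a^2\int|x|^3d\eta$ by Jensen's inequality. Since $\eta$ has mean zero, \eqref{ext} bounds the second term below by $-a\int(\sigma+o(|x|))|x|^2d\eta$. The total is therefore at least $-O(\sigma^3)$.

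Padding $W_0$ with zero rows gives a point of $\cD_K$, so a minimizer has $\cL(W)\le\cL(W_0)$. The first two claims now follow from Lemma~\ref{field}(c).

In particular, the norm constraint is inactive. We may thus rescale a cloud row, or move its direction towards $u_0+\bar x$. This gives $\phi(x)=0$ and $\ip{\nabla\phi(x),x}\le0$ at every atom. By \eqref{own}, \eqref{ext} and Jensen's inequality,
\[
\nabla^2\phi(sx)[x]\ge c\theta x_f^2+\big(\tfrac14s|x|-\sigma\big)|x|^2 .
\]
Expand $\phi$ about $0$ and average over $\eta$:
\[
\phi(0)=-\int\!\!\int_0^1(1-s)\,\nabla^2\phi(sx)[x]\,ds\,d\eta(x)\le O(\sigma^3).
\]
Expanding instead about an atom $x$ gives
\[
\phi(0)\ge\int_0^1s\,\nabla^2\phi(sx)[x]\,ds\ge c\theta x_f^2+\tfrac1{12}|x|^3-\tfrac12\sigma|x|^2 .
\]
Hence $|x|=O(\sigma)$ and $x_f=O(\theta\sigma)$. So all non-zero cloud rows are interior to $\mathcal C$, and the gradient vanishes at them.
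\end{proof}

\subsection{A finite cloud can always use another neuron}

\begin{lemma}\label{neg}
For all large $d$, all $K$, and every minimizer on $\cD_K$, the potential $\Phi$ takes a negative value on $\mathcal C$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of minimizers with $d\to\infty$ and $\Phi\ge0$ on $\mathcal C$. The numbers $K$ may vary arbitrarily along it. We pass to subsequences freely and identify $E$ with $\R^2$.

Rescale by $x=\sigma X$, keeping the name $\eta$ for the rescaled measure. Put
\[
\Psi(X)=\frac{\phi(\sigma X)}{a\sigma^3},\qquad U(X)=\frac13\int|X-Y|^3d\eta(Y)+\frac{\Sigma[X]}{2a\sigma}.
\]
On bounded sets, Lemma~\ref{field}(a) and \eqref{own} give
\begin{equation}\label{model}
\nabla^2\Psi(X)=\nabla^2U(X)+T(X)/a+o(1).
\end{equation}

\emph{Step 1: the cloud converges to the unit circle of $E$.}
Call a vector admissible if it is bounded and its $f$-component is $o(1)$. The atoms of $\eta$ are admissible by Lemma~\ref{conf}. The trilinear form defined by $T$ is $o(1)$ on admissible vectors. So for admissible $X$ and $Z$, the quantity $\ip{\nabla\Psi(X)-\nabla U(X),Z}$ is independent of $X$ up to $o(1)$. Both gradients have $\eta$-mean zero, so this quantity is $o(1)$. Consequently $\Psi-U$ is constant up to $o(1)$ on admissible vectors.

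Let $X_\perp$ be the component of $X$ orthogonal to $E$, and take an atom maximizing $|X_\perp|$. Since $\nabla\Psi(X)=0$,
\[
o(1)=\ip{\nabla U(X),X_\perp}=\int|X-Y|\,\ip{X_\perp-Y_\perp,X_\perp}\,d\eta(Y)+\frac{\Sigma[X_\perp]}{a\sigma}\ge c|X_\perp|^2 .
\]
Thus the atoms approach $E$ uniformly. Their projected distribution converges to a centered, compactly supported probability measure $\eta_\infty$. Since $\Psi\ge0$ and $\Psi$ vanishes at the atoms, every limit point of atoms minimizes
\[
U_\infty(X)=\frac13\int|X-Y|^3d\eta_\infty(Y)-\frac8{3\pi}|X|^2\qquad\text{over }E.
\]

We identify $\eta_\infty$ by the convexity argument of \cite{Lop,DLM}. Let $\eta_*$ be the uniform measure on the unit circle, and let $U_*$ be the corresponding radial function. For $|X|=1$,
\[\int|X-Y|\,d\eta_*=\frac4\pi,\qquad\int|X-Y|^3d\eta_*=\frac{32}{3\pi}.\]
The Laplacian of $U_*$ is $3\int|X-Y|\,d\eta_*-\frac{32}{3\pi}$. These formulas give $U_*'(1)=0$ and $U_*''(1)=\frac4{3\pi}$. The Laplacian is strictly increasing in $r=|X|$, and hence so is $U_*'(r)/r$. Therefore $U_*$ is minimized exactly on the circle.

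Put $\upsilon=\eta_\infty-\eta_*$. Then $\int U_\infty\,d\upsilon\le0\le\int U_*\,d\upsilon$, so $\iint|X-Y|^3d\upsilon\,d\upsilon\le0$. Since $\upsilon$ has zero mass and zero mean, this double integral is a positive multiple of $\int_{\R^2}|\hat\upsilon(\xi)|^2|\xi|^{-5}d\xi$, where $\hat\upsilon$ is the Fourier transform. Thus $\eta_\infty=\eta_*$, and all atoms approach the circle uniformly.

\emph{Step 2: the closest pair.}
The number of distinct atoms tends to infinity, by Step 1. So a closest pair $X\ne X'$ has $|X-X'|\to0$. We may assume that $X$ converges to a point $X_*$ of the circle. Let $\mathbf t$ be a unit tangent there, and put $H=\nabla^2\Psi(X)$.

For a unit vector $Z$ we have $T(X)[Z]=O(|Z_f|)+o(1)$, whereas $\Sigma[Z_\perp]/\sigma\ge c|Z_\perp|^2+c\theta^{-2}Z_f^2$. So \eqref{model} yields
\begin{equation}\label{H}
H[Z]\ge\tfrac4{3\pi}\ip{Z,X_*}^2+c|Z_\perp|^2-o(1),
\end{equation}
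with equality up to $o(1)$ when $Z\in E$. In particular, all but the lowest eigenvalue of $H$ are at least $c$.

The gradient of $\Psi$ vanishes at every atom $Y$. Lemma~\ref{field}(b) therefore gives $H(Y-X)=O(|Y-X|^2)$. So $Y-X$ lies within $O(|Y-X|^2)$ of the lowest eigenline of $H$.

Taking $Y=X'$ shows that the chord $XX'$ makes an angle $O(|X-X'|)$ with this eigenline. By \eqref{H}, its direction tends to $\pm\mathbf t$. Every other atom $Y$ is at distance at least $|X-X'|$ from both ends of the chord. Hence, for all $Z$ on the chord,
\begin{equation}\label{flat}
\operatorname{dist}(Y,\text{line }XX')=O(|Y-X|^2)=O(|Y-Z|^2).
\end{equation}

\emph{Step 3: the potential between the pair.}
Return to the unit sphere. Let $u(\alpha)$, $|\alpha|\le L/2$, be the unit-speed arc joining the directions of the two atoms. Then $L=o(\sigma)$. Let $\Pi$ be the plane of this arc.

Choose a unit vector $\bn_0\in E$ orthogonal to the chord, with $\bn_0\to X_*$. Its normalized projection $\bn$ onto $\Pi^\perp$ is $\bn_0+O(\sigma)$. Since $\nabla^2\Phi=O(\theta)$ near the arc, \eqref{H} and Lemma~\ref{field}(b) give
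\begin{equation}\label{nn}
\nabla^2\Phi[\bn]=a\sigma\big(\tfrac4{3\pi}+o(1)\big)\quad\text{within distance }o(\sigma)\text{ of the arc}.
\end{equation}

Put $\phi_0(\alpha)=\Phi(u(\alpha))$ and $\phi_1(\alpha)=\ip{\nabla\Phi(u(\alpha)),\bn}$. The functions $\phi_0$, $\phi_0'$ and $\phi_1$ vanish at both ends of the arc. For a unit vector $v$, write
\[t=\ip{u(\alpha),v},\qquad R=\sqrt{1-t^2},\qquad D=\operatorname{dist}(v,\Pi).\]
Then $t''=-t$ and $(t')^2=R^2-D^2$. By \eqref{split}, $(\partial_\alpha^2+1)\phi_0=\int(2R-D^2/R)\,d\rho$. Also $\phi_1=\int\kappa'(t)\ip{v,\bn}\,d\rho$. Differentiation gives
\[
(\partial_\alpha^2+1)R=\frac{D^2}{R^3},\qquad(\partial_\alpha^2+1)\frac1R=\frac{2(1+D^2)}{R^3}-\frac{3D^2}{R^5},\qquad\partial_\alpha^2\arcsin t=-\frac{tD^2}{R^3}.
\]
So on the open arc we have the exact identities
\begin{equation}\label{beam}
(\partial_\alpha^2+1)^2\phi_0=\int\frac{D^4(3-2R^2)}{R^5}\,d\rho,\qquad\phi_1''=-\int\frac{tD^2\ip{v,\bn}}{R^3}\,d\rho .
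\end{equation}
We estimate both integrals uniformly on the arc.

The near atoms have $R\asymp\theta$ and $Pv/R=\pm f+o(1)$, and $f\perp\bn_0$. They contribute $O(1/\theta)$ to the first integral and $o(1)$ to the second.

For far atoms, the first integrand is $1+O(t^2+(t')^2)$ and the second is $O(|t\ip{v,\bn}|)$. By \eqref{far2}, $M'=O(\theta)$ and the Cauchy--Schwarz inequality, they contribute $O(1)$ and $O(\theta)$.

In the cloud, the two end atoms have $D=0$. The others have $D/\sigma=O((R/\sigma)^2)$ by \eqref{flat}. So $\sigma$ times the first integrand, and the second integrand, are both $O((R/\sigma)^3)$. This bound controls the atoms close to $X_*$. Away from $X_*$ the integrands converge uniformly, so we may pass to the limit $\eta_*$. For $Y$ on the circle, with $\varsigma=|Y-X_*|$,
\[R/\sigma\to\varsigma,\qquad D/\sigma\to\varsigma^2/2,\qquad\ip{v,\bn}/\sigma\to-\varsigma^2/2 .\]
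The two limits are $\frac3{16}\int\varsigma^3d\eta_*=\frac2\pi$ and $\frac18\int\varsigma^3d\eta_*=\frac4{3\pi}$. Since $\phi_0$ and $\phi_0''$ are $O(1)$, \eqref{beam} becomes
\[
\phi_0''''=\frac a\sigma\Big(\frac2\pi+o(1)\Big),\qquad\phi_1''=a\Big(\frac4{3\pi}+o(1)\Big).
\]
The remainder formulas for cubic Hermite and linear interpolation give $\phi_0(0)=\frac{L^4}{384}\phi_0''''(\alpha_0)$ and $\phi_1(0)=-\frac{L^2}8\phi_1''(\alpha_1)$, at some interior points $\alpha_0,\alpha_1$.

Now move from $u(0)$ along $\bn$ by the distance $L^2/(8\sigma)=o(\sigma)$. By \eqref{nn} and Taylor's formula,
\[
\Phi\Big(u(0)+\frac{L^2}{8\sigma}\bn\Big)=\frac{aL^4}{\pi\sigma}\Big(\frac1{192}-\frac1{48}+\frac1{96}+o(1)\Big)=-\frac{aL^4}{192\pi\sigma}\,(1+o(1))<0 .
\]
This point lies in $\mathcal C$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{cloud}}

Let $W$ minimize $\cL$ on $\cD_K$. By Lemma~\ref{neg}, there is $v\in\mathcal C$ with $\Phi(v)<0$. By Lemma~\ref{conf}, the norm constraint is inactive. So appending a small positive multiple of $v$ gives a point of $\cD_{K+1}$ with smaller loss. The minimum is therefore strictly decreasing in $K$.

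Suppose that a cloud row of $W$ were zero, or that two were parallel. Deleting or merging them would give a point of $\cD_{K-1}$ with the same loss, contradicting the strict decrease. So the cloud rows are non-zero and pairwise non-parallel. By \eqref{angles} and \eqref{small}, the other rows are non-zero and are separated from each other and from the cloud.

Lemma~\ref{conf} now shows that $W$ is an interior point of $\cD_K$, and gives the estimate of its loss.\qed

\end{document}
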